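# Optimal Distortion for Global Alignment Kernels in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Alignment (GA) kernels are commonly made positive definite by distorting the squared Euclidean cost by a factor 2. We study whether other costs, bands or weights can lower that factor. Consider any positive definite kernel on series of length $n\ge2$ that averages, over alignments, products of positive definite local kernels on $\mathbb R^d$. We prove that its distortion $D$ satisfies $1/D\le 1-\rho+o(1)$ as $d\to\infty$ with $n$ fixed, where $\rho$ is an explicit measure of how much its alignments warp. The bound is attained for every $n$ and every $\rho\in(0,1)$. For GA kernels $\rho=1/2$, and the cost used by Cuturi (2011) is, up to its bandwidth, the only optimal radial cost that is valid in all dimensions. Among translation invariant costs on $\mathbb R^d$, the optimal distortion of a GA kernel is $2-\Theta(1/\sqrt d)$.

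## 1. Introduction

Dynamic Time Warping (DTW) compares two time series by matching their observations along a monotone path and adding up local costs, typically squared Euclidean distances (Sakoe & Chiba, 1978). The GA kernel of Cuturi et al. (2007) makes this idea available to kernel machines by summing over all paths. To guarantee that the sum is positive definite (p.d.), one alters the local cost. Cuturi (2011) uses
$$\phi_\sigma(x,y)=t+\log(2-e^{-t}),\qquad t=\|x-y\|^2/2\sigma^2,\tag{1}$$
along with a banded variant, the Triangular GA (TGA) kernel. The ratio $\phi_\sigma/t$ decreases from 2 to 1, so that small discrepancies are charged up to twice the rate of large ones.

Some alteration is unavoidable. Cuturi et al. (2007) require the local kernel $\kappa$ to be such that $\kappa/(1+\kappa)$ is p.d. The Gaussian kernel fails that test, as found numerically by Cuturi (2011) and proved by Blondel et al. (2021). Tanaka (2026) shows that the condition is necessary when series of all lengths are compared with each other. Cho & Jang (2026) show that the Gaussian GA kernel is indefinite at each fixed length $n\ge10$, and that the same holds for the cost $\lambda\phi_\sigma$ when $\lambda$ is large.

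These results weigh all alignments equally, and they do not address the size of the alteration. One could still hope to stay much closer to the squared distance by fixing the length, reweighting the alignments, or letting the cost vary along the path. We prove a lower bound that allows all three at once, for p.d. local kernels in high dimension. If the average alignment is longer than the series by a fraction $\delta$, the distortion must be at least $1/(1-\delta^2)$ in the limit $d\to\infty$.

Section 2 sets up the family of kernels under study. Section 3 proves the lower bound and shows that it is attained. Section 4 applies it to GA and TGA kernels and characterizes the cost (1). Section 5 determines the order of the improvement that translation invariant costs allow in finite dimension.

## 2. Review of Alignment Kernels

### 2.1. Alignments and GA Kernels

Let $n\ge2$ and $N=n-1$. An alignment $\pi\in\mathcal A(n,n)$ is a path of cells from $(1,1)$ to $(n,n)$ with moves $(1,0)$, $(0,1)$ and $(1,1)$. The first two moves occur equally often, say $h=h(\pi)$ times each. The path then has $N-h$ diagonal moves and $n+h$ cells.

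For $\mathbf x,\mathbf y\in(\mathbb R^d)^n$, the GA kernel with cost $\varphi$ and local kernel $\kappa=e^{-\varphi}$ is
$$k_{\rm GA}(\mathbf x,\mathbf y)=\sum_{\pi\in\mathcal A(n,n)}\ \prod_{(i,j)\in\pi}\kappa(x_i,y_j).$$

We rely on three published results.

1. If $\kappa\geq 0$ and $\kappa/(1+\kappa)$ is p.d., in which case $\kappa$ is called *geometrically divisible*, then $k_{\rm GA}$ is p.d., even across different lengths (Cuturi et al., 2007, Theorem 1).
2. If $f$ is continuous, $f(0)=1$ and $f(\|x-y\|)$ is p.d. on every $\mathbb R^d$, then $f(z)=\int e^{-sz^2}m(ds)$ for a probability measure $m$ on $[0,\infty)$ (Schoenberg, 1938).
3. A function on $SO(d)$ that is 1-Lipschitz for the Hilbert–Schmidt norm has variance $O(1/d)$ under the Haar measure (Gromov & Milman, 1983; Meckes, 2019, Chapter 5).

### 2.2. Weights and Distortion

**Definition 1.** *A weighted alignment kernel on $(\mathbb R^d)^n$ is a function*
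$$k(\mathbf x,\mathbf y)=\sum_{\pi\in\mathcal A(n,n)}w(\pi)\prod_{(i,j)\in\pi}e^{-\varphi^\pi_{ij}(x_i,y_j)},$$
*where $w$ is a probability distribution and each local kernel $e^{-\varphi^\pi_{ij}}$ is p.d. It has distortion at most $D$ if, for some $a>0$, all its costs satisfy*
$$a\|x-y\|^2\le\varphi^\pi_{ij}(x,y)\le Da\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^d.\tag{2}$$

The function $k$ itself need not be p.d. Rescaling $\mathbb R^d$ lets us take $a=1$ in all proofs.

For $\varepsilon\ge0$ define
$$\Phi_\varepsilon(t)=\log\big((1+\varepsilon)e^t-\varepsilon\big).$$
This function vanishes at 0 and its slope decreases from $1+\varepsilon$ to 1, so it has distortion $1+\varepsilon$. The cost (1) is $\Phi_1(t)$.

Up to a constant factor, Definition 1 covers the following examples.

- The GA kernel has uniform weights.
- A Sakoe–Chiba band has uniform weights on the alignments that stay in $|i-j|<T$.
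- The TGA kernel has local kernel $\omega e^{-t}/(2-\omega e^{-t})$, where $\omega=(1-|i-j|/T)_+$. This equals $\varepsilon e^{-\Phi_\varepsilon(t)}$ with $\varepsilon=\omega/(2-\omega)\le1$. Its weights are thus proportional to $\prod_{(i,j)\in\pi}\omega/(2-\omega)$, and its distortion is 2.

**Definition 2.** *The warping index of $w$ is*
$$\rho(w)=\frac{\mathbb E_w[h^2]}{n(n-1)-\mathbb E_w[h]}.$$

Since $h(h+1)\le n(n-1)$, we have $\rho\le1$. We also have $\rho\ge\delta^2$, where $\delta=\mathbb E_w[h]/n$ is the mean relative excess length of an alignment.

## 3. On the Distortion Caused by Warping

### 3.1. Positive Pairs

We first turn positive definiteness into a correlation inequality. Call a pair of random vectors $(U,V)$ *positive* if
$$\mathbb E\langle G(U),G(V)\rangle\ge0$$
for every Borel map $G$ into a real separable Hilbert space such that $G(U)$ and $G(V)$ are square integrable.

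Let $\nu$ be the sum of the laws of $U$ and $V$. By expanding $G$ in an orthonormal basis and using continuity, it suffices to check positivity on a set of scalar functions that is dense in $L^2(\nu)$.

**Lemma 1.** *If $k(x,y)=\mathbb E\,e^{\mathrm i\langle U,x\rangle-\mathrm i\langle V,y\rangle}$ is a real p.d. kernel, then $(U,V)$ is positive.*

*Proof.* For $G=\sum_\alpha c_\alpha e^{\mathrm i\langle\cdot,x_\alpha\rangle}$ we have
$$\mathbb E\,G(U)\overline{G(V)}=\sum_{\alpha,\beta}c_\alpha\bar c_\beta k(x_\alpha,x_\beta)\ge0.$$
Such functions are dense in complex $L^2(\nu)$, by uniqueness of the Fourier transform of a finite measure. ■

The next lemma uses the law of large numbers in the same way as the probabilistic proof of Schoenberg's theorem.

**Lemma 2.** *Let $A$ be a random nonnegative $n\times n$ matrix with row sums $r\in\mathbb R^n$ and column sums $c\in\mathbb R^n$. If*
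$$k(\mathbf x,\mathbf y)=\mathbb E\exp\Big(-\sum_{i,j}A_{ij}\|x_i-y_j\|^2\Big)\tag{3}$$
*is p.d. on $(\mathbb R^d)^n$ for every $d$, then $(r,c)$ is positive.*

*Proof.* Given $A$, draw independent vectors $\xi_{ij}\sim\mathcal N(0,2A_{ij}I_d)$. Set $U_i=\sum_j\xi_{ij}$ and $V_j=\sum_i\xi_{ij}$. Then $k$ has the form required by Lemma 1, so $(U,V)$ is positive.

For bounded continuous $F$, take $G(u)=F(\|u_1\|^2/2d,\dots,\|u_n\|^2/2d)$. As $d\to\infty$, we have $\|U_i\|^2/2d\to r_i$ and $\|V_j\|^2/2d\to c_j$ in probability. Hence $\mathbb E\,F(r)F(c)\ge0$. Bounded continuous functions are dense, which completes the proof. ■

### 3.2. A Lower Bound for Arbitrary Weights

**Theorem 1.** *Let $n\ge2$.*

*(a) Fix weights $w$ and costs that are functions of $\|x-y\|$, with distortion at most $D$. If they define a p.d. weighted alignment kernel on $(\mathbb R^d)^n$ for every $d$, then*
$$1/D\le1-\rho(w).$$

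*(b) For every $\eta>0$ there is $d_0(n,\eta)$ such that, for $d\ge d_0$, every p.d. weighted alignment kernel on $(\mathbb R^d)^n$ with distortion at most $D$ satisfies $1/D\le1-\rho(w)+\eta$.*

In the proof, each cell of an alignment receives a random duration, so that both series are played back on a common time axis. Positivity forces the two series to advance simultaneously at least as often as they would by chance. An alignment with few diagonal moves must therefore last long, and long durations mean high distortion. The quadratic test is in the spirit of Delsarte's (1973) bounds for codes.

*Proof of (a).* By (2), each local kernel is continuous at zero distance, and is therefore continuous since it is p.d. By Schoenberg's theorem it equals $\int e^{-s\|x-y\|^2}m^\pi_{ij}(ds)$, where
$$e^{-Dt}\le\int e^{-st}\,m^\pi_{ij}(ds)\le e^{-t}\qquad(t\ge0).$$
Letting $t\to\infty$ shows that $m^\pi_{ij}$ is supported on $[1,\infty)$. Letting $t\to0$ shows that its mean is at most $D$.

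Draw $\pi\sim w$. Given $\pi$, draw independent *durations* $A_{ij}\sim m^\pi_{ij}$ on its cells, and put $A_{ij}=0$ elsewhere. Then $k$ is given by (3), so $(r,c)$ is positive.

For $r\in[1,\infty)^n$ with total $L=\sum_ir_i$, let $I_r$ be the indicator function of
$$\bigcup_{p=1}^{N}\big(r_1+\dots+r_p-1,\ r_1+\dots+r_p\big],$$
and let $J_L$ be that of $(0,L-1]$. The $N$ unit intervals above are disjoint and lie in $(0,L-1]$. Define
$$\Psi(r)=\frac{(L-1)I_r-NJ_L}{\sqrt{L-1}}\in L^2(\mathbb R).$$
The row and column sums of $A$ have the same total $L$. Moreover $\|\Psi(r)\|^2=\|\Psi(c)\|^2=N(L-1)-N^2$, which is integrable.

Let $t_l$ be the total duration of the first $l$ cells of $\pi$. The $N$ partial sums of $r$ used above are the times $t_l$ at which $\pi$ changes row, and those of $c$ are the times at which it changes column. Distinct times $t_l$ differ by at least 1. It follows that $\langle I_r,I_c\rangle$ is the number of diagonal moves, $N-h$. Since $\langle I_r,J_L\rangle=\langle I_c,J_L\rangle=N$,
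$$\langle\Psi(r),\Psi(c)\rangle=(L-1)(N-h)-N^2.$$

We now use positivity, the bound $\mathbb E[L\mid\pi]\le D(n+h)$, and the identity $(n+h)(N-h)=nN-h-h^2$:
$$\begin{aligned}0&\le\mathbb E\big[(L-1)(N-h)\big]-N^2\\&\le D\big(nN-\mathbb Eh-\mathbb Eh^2\big)-\big(nN-\mathbb Eh\big).\end{aligned}\tag{4}$$
Dividing by $nN-\mathbb Eh>0$ gives $D(1-\rho)\ge1$. ■

*Proof of (b).* Suppose that the claim fails along a sequence $d\to\infty$, with weights $w_d$ and distortion bounds $D_d$. Then $D_d\le1/\eta$. Along a subsequence $w_d\to w$ and $D_d\to D$, with $1/D\ge1-\rho(w)+\eta$. We use a random rotation to obtain radial costs in the limit.

Fix an alignment and one of its cells, and let $\kappa_d$ be the corresponding local kernel. Its feature map has unit norm and is $\sqrt{2D_d}$-Lipschitz, because $2-2\kappa_d(x,y)\le2D_d\|x-y\|^2$. Thus $\kappa_d$ is $\sqrt{2D_d}$-Lipschitz in each argument.

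Let $S_d$ be the centered sphere of radius $d^{1/4}$ in $\mathbb R^d$, and let $Q$ be uniform in $SO(d)$. For $x,y\in S_d$ and $d\geq3$, the mean of $\kappa_d(Qx,Qy)$ is a function $f_d(\|x-y\|)$. As a function of $Q$, this variable has Lipschitz constant $O(d^{1/4})$, so its variance is $O(d^{-1/2})$.

Moving $y$ along a great circle through $x$ shows that the $f_d$ are uniformly Lipschitz on $[0,d^{1/4}]$. Along a further subsequence they converge locally uniformly to a function $f$ with $e^{-Dz^2}\le f(z)\le e^{-z^2}$. There are finitely many alignments and cells, so one subsequence serves for all of them.

Now take a finite set of points in any $\mathbb R^m$. For large $d$, send it into $S_d$ by
$$\iota x=\Big(x,\ \sqrt{d^{1/2}-\|x\|^2},\ 0,\dots,0\Big).$$
Then $\|\iota x-\iota y\|\to\|x-y\|$, so $\kappa_d(Q\iota x,Q\iota y)\to f(\|x-y\|)$ in probability.

Every Gram matrix of a limiting local kernel is therefore a limit in probability of positive semidefinite matrices. The same holds for the weighted alignment kernel that these local kernels define with the weights $w$. Part (a) gives $1/D\le1-\rho(w)$, a contradiction. ■

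### 3.3. Kernels That Attain the Bound

Equality is reached by the repetition construction of Cuturi et al. (2007), once non-diagonal moves are given a weight.

**Theorem 2.** *Let $n\ge2$ and $\varepsilon>0$. The weights $w_\varepsilon(\pi)\propto\varepsilon^{h(\pi)}$ and the cost $\Phi_\varepsilon(\|x-y\|^2)$ define a p.d. weighted alignment kernel in every dimension. Its distortion is $1+\varepsilon$ and $\rho(w_\varepsilon)=\varepsilon/(1+\varepsilon)$, so Theorem 1(a) holds with equality.*

*Proof.* Put $\theta=\varepsilon/(1+\varepsilon)$. Then
$$e^{-\Phi_\varepsilon(t)}=\sum_{s\ge1}(1-\theta)\theta^{s-1}e^{-st},$$
so the durations are geometric with mean $1+\varepsilon$. An alignment, together with durations of total $L$, has probability proportional to
$$\varepsilon^h(1-\theta)^{n+h}\theta^{L-n-h}=(1-\theta)^n\theta^{L-n}.$$

Such objects are in bijection with pairs $(r,c)$ of compositions of $L$ into $n$ positive parts: one recovers the cells and their durations from the common refinement of $r$ and $c$. Given $L$, the compositions $r$ and $c$ are thus independent and uniform.

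Let $\mathbf x^r$ be the series in which $x_i$ is repeated $r_i$ times. The exponent in (3) is $-\|\mathbf x^r-\mathbf y^c\|^2$. Conditionally on $L$, the expectation in (3) is then an inner product of averaged Gaussian feature vectors. Hence $k$ is p.d.

Each of $1,\dots,L-1$ is a partial sum of $r$ with conditional probability $N/(L-1)$. This gives $\mathbb E[\Psi(r)\mid L]=0$, and so $\mathbb E\langle\Psi(r),\Psi(c)\rangle=0$. Both inequalities in (4) are therefore equalities with $D=1+\varepsilon$, which yields $\rho=\theta$. ■

## 4. Optimality of GA and TGA Kernels

### 4.1. Uniform and Banded Weights

Taking $\varepsilon=1$ in Theorem 2 shows that uniform weights have $\rho=1/2$ at every length. By Theorem 1(b), their smallest possible distortion tends to 2 as $d\to\infty$, even if every cell of every alignment has its own p.d. local kernel. Wide bands have nearly the same index.

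**Lemma 3.** *For the Sakoe–Chiba weights and for the TGA weights, $\rho\to1/2$ as $\min(n,T)\to\infty$.*

*Proof.* There are $a_h=(N+h)!/\big(h!^2(N-h)!\big)$ alignments with a given $h$. The ratio
$$\frac{a_{h+1}}{a_h}=\frac{(N+h+1)(N-h)}{(h+1)^2}$$
decreases in $h$, and it tends to $(1-z^2)/z^2$ when $h/n\to z\in(0,1)$. For each $\eta>0$, the alignments with $|h/n-1/\sqrt2|>\eta$ therefore form a fraction $e^{-\Omega(n)}$ of all alignments.

Let $Z_b=|\mathcal A(b+1,b+1)|$. This sequence is supermultiplicative and grows at most exponentially, so $Z_b^{1/b}$ converges. Concatenating blocks and ending with diagonal moves gives $Z_b^{\lfloor N/b\rfloor}$ alignments that stay in $|i-j|\le b$. For fixed $b$, the cell weights in that region tend to 1 as $T\to\infty$. Since $b$ is arbitrary, the total unnormalized weight is at least $e^{-o(n)}Z_N$.

Each alignment has unnormalized weight at most 1. Hence $h/n\to1/\sqrt2$ in probability under $w$, and $\rho\to1/2$. ■

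The distortion 2 of the TGA kernel is thus asymptotically optimal for its weights, when first $d\to\infty$ and then $\min(n,T)\to\infty$. No lower bound on $T/n$ is needed.

### 4.2. Uniqueness of the Radial Optimum

**Lemma 4.** *If a cost satisfies (2) and its GA kernel is p.d. on $(\mathbb R^d)^n$, then that kernel is p.d. at each smaller length. In particular the local kernel is p.d.*

*Proof.* Append the same point $z$ to finitely many series of length $n-1$, and let $\|z\|\to\infty$. An alignment whose last move is not diagonal contains the cell $(n-1,n)$ or $(n,n-1)$, so its contribution vanishes in the limit. The others sum to the GA kernel of length $n-1$. Repeat the argument. ■

Cho & Jang (2026) use similar padding to lengthen their counterexamples.

**Theorem 3.** *Suppose that $at\le\Phi(t)\le Dat$ for all $t\ge0$, with $a>0$. Suppose also that, for one length $n\ge2$, the GA kernel with cost $\Phi(\|x-y\|^2)$ is p.d. in every dimension. Then*
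$$\Phi_1(at)\le\Phi(t)\le\Phi_1(Dat/2)\qquad(t\ge0).$$
*In particular $D\ge2$, and $D=2$ forces the cost to be (1) with $a=1/2\sigma^2$.*

*Proof.* By Lemma 4 we may take $n=2$, and by Schoenberg's theorem $f=e^{-\Phi}$ is the Laplace transform of a law of durations. Fix $t>0$ and apply Lemma 2 with
$$F(r)=(r_1-r_2)e^{-t(r_1+r_2)/2}.$$
The diagonal alignment, with durations $s_1,s_2$, contributes
$$\mathbb E\big[(s_1-s_2)^2e^{-t(s_1+s_2)}\big]=2(ff''-f'^2).$$
For each of the other two alignments, $r$ and $c$ are $(s_1+s_2,s_3)$ and $(s_1,s_2+s_3)$ in some order. Each contributes
$$\mathbb E\big[\big((s_1-s_3)^2-s_2^2\big)e^{-t(s_1+s_2+s_3)}\big]=2f(ff''-f'^2)-f^2f''.$$
The sum of the three terms is nonnegative, that is,
$$f(1+f)f''\ge(1+2f)f'^2.$$
This says that $\log\big(f/(1+f)\big)$ is convex, or equivalently that $\psi=\log\big((1+e^\Phi)/2\big)$ is concave.

Since $\psi(0)=0$, the ratio $\psi(t)/t$ is nonincreasing. Its limit at 0 is at most $Da/2$, and its limit at infinity is at least $a$. Thus $at\le\psi(t)\le Dat/2$. The result follows from $\Phi=\Phi_1\circ\psi$. ■

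Cuturi (2011, §3.2) suggests multiplying $\phi_\sigma$ by a factor $\lambda$ to reduce diagonal dominance. Theorem 3 determines when this is valid in all dimensions.

**Corollary 1.** *Let $n\ge2$ and $\lambda>0$. The GA kernel with cost $\lambda\phi_\sigma$ is p.d. on $(\mathbb R^d)^n$ for every $d$ if and only if $\lambda=1$.*

*Proof.* The case $\lambda=1$ is covered by Theorem 2. Conversely, Theorem 3 with $a=\lambda$ and $D=2$ gives $\lambda\Phi_1(t)=\Phi_1(\lambda t)$. Subtracting $\lambda t$ and letting $t\to\infty$ gives $\lambda\log2=\log2$. ■

## 5. Kernels in Finite Dimension

### 5.1. The Undistorted Cost

With distortion exactly 1, no warping is possible in any dimension.

**Proposition 1.** *Let $d\ge1$ and $n\ge2$. A p.d. weighted alignment kernel with distortion 1 puts all its weight on the diagonal alignment.*

*Proof.* Restrict the observations to a line. If the claim fails, let $p$ be the least index such that an alignment of positive weight leaves $(p,p)$ by a non-diagonal move. Consider series that vanish outside position $p$, with values $x$ and $y$ at that position.

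Every alignment of positive weight follows the diagonal up to $(p,p)$. It may then visit more cells in row $p$ or in column $p$, but not in both. Using the symmetry of $k$, we get
$$k(x,y)=e^{-(x-y)^2}\big(H(x)+H(y)\big),$$
where $H(x)$ is a nonconstant polynomial in $e^{-x^2}$.

This kernel is entire. Its Taylor coefficients at $(0,0)$ form a positive semidefinite matrix, since derivatives are limits of finite differences. For every $z\in\mathbb C$ we then have
$$0\le k(z,\bar z)=2e^{4(\operatorname{Im}z)^2}\operatorname{Re}H(z).$$
So $e^{-H}$ is bounded, and $H$ is constant by Liouville's theorem, a contradiction. ■

### 5.2. Translation Invariant Costs

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for all $d\ge1$ and $n\ge2$.*

*(a) If a translation invariant cost has distortion at most $D$ and its GA kernel is p.d. on $(\mathbb R^d)^n$, then $D\ge2-C/\sqrt d$.*

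*(b) Let*
$$P(x)=\prod_{i=1}^de^{-5z_i}\Big(1+z_i+\frac{z_i^2}{3}\Big),\qquad z_i=x_i^2/4,$$
*where $x_1,\dots,x_d$ are the coordinates of $x$. The local kernel $P(x-y)/(2-P(x-y))$ is geometrically divisible, and its cost has distortion at most $2-1/(17\sqrt d)$.*

For (a) we adapt the proof of Theorem 1(a), with squared norms of frequencies in place of durations. These have only a bounded first moment, so a truncation is needed.

*Proof of (a).* We may assume $D\le2$ and, by Lemma 4, $n=2$. All implicit constants below are absolute.

**Frequencies.** By Lemma 4 and Bochner's theorem, the local kernel is $\kappa(x-y)=\mathbb E\,e^{\mathrm i\langle\xi,x-y\rangle}$ for a symmetric random vector $\xi$. Write $q(u)=\|u\|^2/2d$ and $q=q(\xi)$. The bound $\kappa(x)\ge1-D\|x\|^2$ and Fatou's lemma give $\mathbb E\langle\xi,x\rangle^2\le2D\|x\|^2$. Hence $\mathbb Eq\le D$.

For a standard Gaussian vector $Z$,
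$$\mathbb E\,e^{-tq}=\mathbb E\,\kappa\big(\sqrt{t/d}\,Z\big)\le(1+2t/d)^{-d/2}\le e^{-t+t^2/d}.$$
Taking $t=\sqrt d$ and using $z_+\le e^{z-1}$ gives $\mathbb E(1-q)_+\le1/\sqrt d$.

Let $\xi_1,\xi_2,\xi_3$ be independent copies of $\xi$, and set
$$q_i=q(\xi_i),\qquad X_{ij}=\frac{\langle\xi_i,\xi_j\rangle}{d},\qquad \zeta=\sum_i(1-q_i)_++\sum_{i<j}|X_{ij}|.$$
For $i\ne j$ we have $\mathbb E\big[|X_{ij}|\,\big|\,\xi_i\big]\le\sqrt{8q_i/d}$, so $\mathbb E\zeta=O(d^{-1/2})$. Expanding the squares shows that the times $t_l=q(\xi_1+\dots+\xi_l)$, with $t_0=0$, satisfy
$$t_l-t_j\ge l-j-\zeta\qquad(0\le j<l\le3).\tag{5}$$

**Truncation.** Let $M(z)=\mathbb E[q;\,q>z]\le2$. Put $K=4^j$ for the least $j\ge4$ with $M(4^j)\ge M(4^{j-1})/4$. If there is no such $j$, put $j=K=\infty$. By minimality, $M(4^i)\le2\cdot4^{4-i}$ for all integers $0\le i\le j$. Therefore
$$\mathbb E[q^{3/2};\,q\le4K]\le1+\sum_{i=0}^j2^{i+1}M(4^i)=O(1).\tag{6}$$
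We also have
$$\mathbb P(q>K/4)\le M(K)/16.\tag{7}$$
Indeed, for finite $K\geq256$ the left side is at most $4M(K/4)/K\le16M(K)/K$. For $K=\infty$ both sides are zero.

**Test function.** For $u=(u_1,u_2)$, let $B=\max\big(q(u_1+u_2)-1,\,1\big)$. Let $I_u$ and $J$ be the indicators of $(q(u_1)-1,q(u_1)]$ and $(0,B]$. Define
$$G(u)=\frac{BI_u-J}{\sqrt B}$$
if $q(u_1),q(u_2)\le K$, and $G(u)=0$ otherwise. We have $\|G\|^2\le B+1$, which ensures integrability. Lemma 1, applied to the average over the three alignments of length 2, gives
$$\mathbb E\|G(\xi_1,\xi_2)\|^2+2\,\mathbb E\big\langle G(\xi_1+\xi_2,\xi_3),\,G(\xi_1,\xi_2+\xi_3)\big\rangle\ge0.\tag{8}$$

In each term the two arguments $u,v$ share the same $B$. When neither is truncated,
$$\langle G(u),G(v)\rangle=B\langle I_u,I_v\rangle-\langle I_u+I_v,J\rangle+1\le B\langle I_u,I_v\rangle-1+4\zeta.\tag{9}$$
The inequality holds because, by (5), each unit interval extends at most $\zeta$ beyond each end of $(0,B]$.

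**First term.** Let $E_1=\{q_1,q_2\le K\}$. By (5), $B\le t_2-1+\zeta$. On $E_1$, the right side of (9) is thus at most $q_1+q_2+X_{12}-2+5\zeta$.

By symmetry, $\mathbb E[X_{12};E_1]=0$. Outside $E_1$, the quantity $q_1+q_2-2$ is nonnegative, and it is at least $q_1/2$ when $q_1>K$. The first expectation in (8) is therefore at most
$$2D-2-\tfrac12M(K)+O(d^{-1/2}).$$

**Second term.** Let $E_2$ be the event that neither argument is truncated. Since $q(u\pm v)\le2q(u)+2q(v)$,
$$\{\max_iq_i\le K/4\}\subset E_2\subset\{\max_iq_i\le4K\}.$$
By (5), $\langle I_u,I_v\rangle=(1-|t_2-t_1|)_+\le\zeta$. Also $B\le1+3(q_1+q_2+q_3)$.

We claim that $\mathbb E[B\zeta;E_2]=O(d^{-1/2})$. Expand the product of this bound on $B$ with $\zeta$. Terms with independent factors are covered by the estimates above, and $q_i(1-q_i)_+\le(1-q_i)_+$. The remaining terms satisfy, by (6),
$$\mathbb E\big[q_i|X_{ij}|;\,q_i\le4K\big]\le\sqrt{8/d}\ \mathbb E[q^{3/2};\,q\le4K]=O(d^{-1/2}).$$
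By (9) and (7), the second expectation in (8) is at most
$$-\mathbb P(E_2)+O(d^{-1/2})\le-1+\tfrac3{16}M(K)+O(d^{-1/2}).$$

Inserting both bounds in (8) gives $0\le2D-4-\tfrac18M(K)+O(d^{-1/2})$, as required. ■

*Proof of (b).* After a linear change of variable, each factor of $P$ becomes
$$e^{-y^2/2}\big(1+y^2/10+y^4/300\big).$$
Its Fourier transform at $\xi$ is a positive multiple of
$$e^{-\xi^2/2}\Big(1+\frac{1-\xi^2}{10}+\frac{\xi^4-6\xi^2+3}{300}\Big)=e^{-\xi^2/2}\,\frac{(\xi^2-18)^2+9}{300}>0.$$
So $P(x-y)$ is p.d., and $0<P\le P(0)=1$. The kernel $\kappa=P/(2-P)$ satisfies $\kappa/(1+\kappa)=P/2$ and is geometrically divisible.

Write $t=\|x\|^2$ and $P=e^{-t-\Gamma}$, where
$$\Gamma=\sum_i\gamma(z_i),\qquad\gamma(z)=z-\log(1+z+z^2/3).$$
Then
$$\gamma'(z)=\frac{z+z^2}{3+3z+z^2},\qquad\gamma''(z)=\frac{3+6z+2z^2}{(3+3z+z^2)^2}>0.$$
We have $0\le\gamma'(z)\le\min(1,z/3)$ for $z\geq0$, and $\gamma'(z)\ge z/4$ on $[0,1]$. Together with Jensen's inequality, this gives
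$$d\,\gamma(t/4d)\le\Gamma\le\min(t/4,\ t^2/96)\le\log\cosh t.$$
The last step uses $\log\cosh t\ge t^2/4$ on $[0,1]$ and convexity beyond 1.

The cost is $\varphi=\log(2e^{t+\Gamma}-1)$. The bound $e^\Gamma\le\cosh t$ gives $\varphi\le2t$. In the other direction,
$$\varphi-t\ge\Gamma+\log(2-e^{-t}).$$
Put $t_*=4\sqrt d$. For $t\le t_*$, concavity gives
$$\log(2-e^{-t})\ge\frac t{t_*}\log(2-e^{-4})\ge\frac t{8t_*}.$$
For $t\ge t_*$, convexity gives
$$\Gamma\ge\frac t{t_*}\,d\,\gamma(1/\sqrt d)\ge\frac t{8t_*}.$$
Thus $\big(1+1/(32\sqrt d)\big)t\le\varphi\le2t$. The distortion is at most $2-2/(32\sqrt d+1)\le2-1/(17\sqrt d)$. ■

### 5.3. Discussion

The cost (1) can be improved in every finite dimension by a cost that still takes $O(d)$ operations to evaluate. The gain vanishes as $d$ grows, at the exact rate $d^{-1/2}$ for translation invariant costs. At a fixed length and in high dimension, a weighted alignment kernel can have substantially lower distortion only if it warps less. Theorem 2 realizes the best such trade-off with the usual GA recursion, in which each non-diagonal move is multiplied by $\sqrt\varepsilon$.

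These statements have three limits. First, distortion is measured on all of $\mathbb R^d$, and on data of diameter much smaller than $\sigma$ the cost (1) is already nearly quadratic. Second, kernels that skip observations or add a separate regularizing term (Marteau & Gibet, 2015) need not fit Definition 1. Third, the dimension $d_0$ in Theorem 1(b) comes from compactness and depends on $n$. We do not know whether it can be taken independent of $n$ for arbitrary weights, as it can in the setting of Theorem 4.

## References

Blondel, M., Mensch, A., and Vert, J.-P. Differentiable divergences between time series. In *Proceedings of AISTATS*, pp. 3853–3861, 2021.

Cho, Y. and Jang, J. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026.

Cuturi, M. Fast global alignment kernels. In *Proceedings of ICML*, pp. 929–936, 2011.

Cuturi, M., Vert, J.-P., Birkenes, Ø., and Matsui, T. A kernel for time series based on global alignments. In *Proceedings of ICASSP*, volume II, pp. 413–416, 2007.

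Delsarte, P. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10, 1973.

Gromov, M. and Milman, V.D. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105(4):843–854, 1983.

Marteau, P.-F. and Gibet, S. On recursive edit distance kernels with application to time series classification. *IEEE Trans. on Neural Networks and Learning Systems*, 26(6):1121–1133, 2015.

Meckes, E.S. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Sakoe, H. and Chiba, S. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. on Acoustics, Speech, and Signal Processing*, 26:43–49, 1978.

Schoenberg, I.J. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

Tanaka, 2026. Cited as reported by Cho & Jang (2026, §8). No proof above depends on this result.
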